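# A SHORT PROOF OF BERKOVITZ'S THEOREM ON BOUNDED STATE VARIABLES

Claude

*Autonomous unpublished manuscript*

## PREFACE

When an optimal trajectory is confined to a region, the necessary conditions take one form in the interior and another on the boundary, and jump relations connect the two. This paper derives the classical version of these conditions from elementary facts about differential equations and about Lagrange multipliers in finitely many variables.

## SUMMARY

Berkovitz's necessary conditions for problems with a state constraint and mixed constraints are proved under his hypotheses: twice continuously differentiable data, a rank condition on the active constraints, and finitely many junction points. The variations are chosen so that the state constraint need only be imposed at the junction points, and a finite-dimensional multiplier rule then applies. The degenerate alternative in his jump conditions turns out to be unnecessary. Two expressions in his statement, which fail if read literally, are corrected.

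## CONTENTS

1. Introduction
2. Formulation of Problem
3. Associated Finite-Dimensional Problem
4. The Multipliers
5. Interior and Boundary Segments
6. Conclusion

## 1. INTRODUCTION

Necessary conditions for control problems with bounded state variables were found by Gamkrelidze [8]. Berkovitz [2], continuing [1], derived them by introducing slack variables and invoking the Bliss–McShane theory of the problem of Bolza. Later proofs allow arbitrary contact with the boundary, but they use measures as multipliers, together with Ekeland's principle [3], [11] or auxiliary problems with infinitely many constraints [4], [6]. We prove the main result of [2], its Theorem 2, with no measures and no multiplier rule in a function space. One construction serves for all segments and junctions, tangential or not.

Several ingredients are borrowed. Applying a finite-dimensional multiplier rule to the widths of needle variations and then using compactness is the method of Korytowski [12] and of Dmitruk and Osmolovskii [5] for problems without state constraints. The compactness scheme and the insertion of needles by a change of time go back to Dubovitskii and Milyutin; see [5]. Feedback controls that preserve mixed constraints were used by Hestenes [10], and differentiation of the state constraint is Gamkrelidze's device.

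The closest reduction is that of Dmitruk and Samylovskiy [7]. For one boundary segment with nontangential entry and exit, they replace the state constraint by a mixed constraint and one point inequality. They then apply the known stationarity conditions for mixed constraints.

Two devices are added here. The feedback preserves the derivative of the state constraint slightly beyond the contact set, which disposes of tangential junctions. The needles point inward on the first half of each boundary segment and outward on the second half, which both keeps the varied curves admissible and excludes trivial multipliers.

## 2. FORMULATION OF PROBLEM

Let $\mathcal D$ be an open set of points $(t,x)\in\mathbb R^{1+n}$, and let $\mathcal U\subset\mathbb R^m$ be open. Let $f$, $G=(G^1,\dots,G^n)$ and $R=(R^1,\dots,R^r)$ be of class $C^2$ on $\mathcal D\times\mathcal U$, and let $\theta$ be of class $C^2$ on $\mathcal D$. Put

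$$\mathcal B=\{\theta\ge0\},\qquad \mathcal B^*=\{\theta=0\},\qquad \phi(t,x,u)=\theta_t+\theta_xG .$$

Multipliers and gradients are row vectors, and vector inequalities are componentwise. A control is a piecewise continuous function whose values and one-sided limits lie in $\mathcal U$. Remark 2 covers the smaller classes of piecewise $C^1$ and piecewise $C^2$ controls.

**Problem I.** Minimize $\int_{t_0}^{t_1}f(t,x,u)\,dt$ subject to

$$x'=G(t,x,u),\qquad x(t_0)=x_0,\qquad R(t,x,u)\ge0,\qquad \theta(t,x)\ge0,$$

where $(t_0,x_0)$ is fixed and $(t_1,x(t_1))$ must lie on a given manifold $\mathcal T$.

The constraint conditions of [2] amount to the following, which we assume.

> **(2.1)** At every point of $\mathcal B\times\mathcal U$, the vectors $R^i_u$ for which $R^i=0$ are linearly independent. At points of $\mathcal B^*\times\mathcal U$ they remain independent when $\phi_u=\theta_xG_u$ is adjoined.

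Let $u^*$ be optimal, with trajectory $K^*$ given by $x^*(t)$, $t_0\le t\le t_1$, and put $h(t)=\theta(t,x^*(t))$. A *corner* is a discontinuity of $u^*$. A *junction time* is a zero of $h$ in $(t_0,t_1)$ that is an end of an open interval on which $h>0$.

As in [2], we assume that there are finitely many junction times $\tau_1,\dots,\tau_q$. They cut $[t_0,t_1]$ into *segments*. Each is either an *interior segment*, on which $h>0$ except perhaps at the ends, or a *boundary segment*, on which $h\equiv0$. Whenever we work on a subinterval, values at its ends are one-sided limits.

Fix a $C^1$ map $T(\sigma)=(t_1(\sigma),x_1(\sigma))$ of a neighborhood of $\sigma=0$ into $\mathcal T\cap\mathcal B$, with $T(0)$ the end point of $K^*$. If that point is not on $\mathcal B^*$, take a local parametrization of $\mathcal T$. Otherwise any such map may be used, including that of [2, (3.8)] or a constant map.

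Besides the implicit function theorem, we use three standard facts.

**(A)** [9, Ch. V, Theorem 3.1] If $X(s,z)$ and $X_z$ are continuous, the solution of $z'=X(s,z)$, $z(a)=\zeta$, is of class $C^1$ in $(s,a,\zeta)$. Its derivatives with respect to $\zeta$ and $a$ solve $y'=X_zy$. At $s=a$ they equal the identity and $-X(a,\zeta)$, respectively.

**(B)** [13] Let a point of Euclidean space locally minimize $g_0$ subject to finitely many constraints $g_i\ge0$ and $E=0$, all functions being $C^1$. Then there are $\lambda_0\ge0$, $k_i\ge0$ and a vector $\ell$, not all zero, such that $\lambda_0g_0-\sum k_ig_i+\ell E$ is stationary at that point.

**(C)** [14, Theorems 12.1 and 12.5] Suppose in (B) that there are no equality constraints, the functions are $C^2$, and the gradients of the active constraints are independent. Then there are unique $\mu_i\le0$, with $\mu_ig_i=0$, such that $g_0+\sum\mu_ig_i$ is stationary. Its Hessian is positive semidefinite on the vectors annihilated by the active gradients.

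## 3. ASSOCIATED FINITE-DIMENSIONAL PROBLEM

Adjoin the cost $x^0$ and the time to the state by putting $z=(x^0,t,x)$ and $F=(f,1,G)$. Then

$$z'=F(z,u),\qquad z(t_0)=(0,t_0,x_0),\qquad \phi=\theta_zF.$$

Write $z^*(s)$, $t_0\le s\le t_1$, for the optimal curve. We call $s$ the *clock*, because on varied curves it will differ from the time $t$. Bisect every segment, and put $\chi=1$ on the left halves and $\chi=-1$ on the right halves.

**The feedback.** We divide $[t_0,t_1]$ into finitely many closed *cells*, with all corners, junction times and midpoints of segments among the division points. On each cell we construct $U(s,z)$, defined for $z$ near $z^*(s)$ and continuous together with $U_z$, such that

$$U(s,z^*(s))=u^*(s),\qquad R(z,U(s,z))\ge0, \tag{3.1}$$

$$R^i(z,U(s,z))=R^i(z^*(s),u^*(s))\quad\text{if the right side has a zero in the cell,} \tag{3.2}$$

$$\phi(z,U(s,z))=h'(s)\quad\text{if } h \text{ has a zero in the cell.} \tag{3.3}$$

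Fix $s_0$ and one side of it. Form a vector $Q(z,u)$ from the components of $R$ that vanish at $(z^*(s_0),u^*(s_0))$, together with $\phi$ if $h(s_0)=0$. By (2.1), we can adjoin coordinates of $u$ to $Q$ so that $Q_u$ becomes square and nonsingular at that point. The implicit function theorem now solves

$$Q(z,U)=Q(z^*(s),u^*(s))$$

for $U$, when $s$ is in a short one-sided interval at $s_0$ and $z$ is near $z^*(s)$. The solution does not depend on $x^0$.

Shrink these neighborhoods so that the other components of $R$ stay positive, and so that $h$ stays positive if $h(s_0)>0$. Then (3.1)–(3.3) hold there. By compactness, we can choose the cells so that each lies in one of these one-sided intervals. Put

$$X(s,z)=F(z,U(s,z)).$$

**The needles.** For $s$ in a cell, let $\Omega(s)$ be the set of $v\in\mathcal U$ such that

$$R(z^*(s),v)\ge0\qquad\text{and, on a boundary segment,}\qquad \chi\,\phi(z^*(s),v)\ge0. \tag{3.4}$$

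Note that $u^*(s)\in\Omega(s)$. Call $(s,v)$ a *needle* if $s$ is interior to a cell and all the inequalities (3.4) are strict.

Every pair $(s,v)$ with $v\in\Omega(s)$ is a limit of needles from the same cell. Indeed, (2.1) gives a direction in which all the active functions in (3.4) have positive derivative. A small move of $v$ in that direction makes the inequalities strict, and they stay strict for nearby $s$ in the cell.

The needles form an open set. We may therefore fix a dense sequence of needles $(s_j,v_j)$ whose times $s_j$ are distinct.

**The varied curves.** Fix $N$, and let $\alpha_j,\beta_j\ge0$ be small, $1\le j\le N$. Start at $z^*(t_0)$ and follow $dz/ds=X(s,z)$. Whenever the clock reaches one of $s_1,\dots,s_N$, say $s_j$, stop it and apply the constant control $v_j$ for a time $\alpha_j$. Then restart the clock at $s_j+\beta_j$ and continue from the state reached. Finish when the clock reads $t_1$.

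The result is a continuous trajectory of the control system, with a piecewise continuous control. Denote its state at clock reading $s$ by $z(s)$. It tends uniformly to $z^*$ as $(\alpha,\beta)\to0$. For small $(\alpha,\beta)$ it satisfies $R\ge0$, by (3.1) and the strictness of (3.4) at needles.

We next show that the state constraint need only be checked at the ends of the segments. For each segment, and each end $a$ of it with $h(a)=0$, choose a closed interval $I$ of positive length extending from $a$ into the segment:

- On a boundary segment, $I$ is the half adjacent to $a$.
- On an interior segment, $I$ is so short that it lies in one cell and contains none of $s_1,\dots,s_N$.

Outside these intervals $h$ has a positive lower bound, so there $\theta(z)>0$ for small $(\alpha,\beta)$.

On $I$, consider $w=\theta(z)-h(s)$. By (3.3), $w$ is constant while the clock runs. If $I$ contains some $s_j$, then $h\equiv0$ on $I$, so resetting the clock leaves $w$ unchanged. While $v_j$ is applied, $w$ changes at the rate $\phi(z,v_j)$, which has the sign of $\chi$. Thus $w$ is nondecreasing if $a$ is the left end of $I$, and nonincreasing if $a$ is the right end. In both cases,

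$$\theta(z)\ \ge\ w\ \ge\ \theta(z(a)) \tag{3.5}$$

on the whole part of the curve corresponding to $I$.

The inequality $\theta(z(a))\ge0$ is automatic for $a=t_0$. It also holds for $a=t_1$ if the curve ends at a point $T(\sigma)$. Only the junction times remain, and we are led to the following problem.

**Problem II.** Minimize $x^0(t_1)$ as a function of $(\alpha,\beta,\sigma)$, subject to

$$\alpha\ge0,\qquad \beta\ge0,\qquad \theta(z(\tau_i))\ge0\quad(1\le i\le q),\qquad \pi z(t_1)=T(\sigma),$$

where $\pi z=(t,x)$.

Every feasible point near the origin yields an admissible curve for Problem I. Hence the origin is a local minimum for Problem II.

## 4. THE MULTIPLIERS

The points $z(\tau_i)$ and $z(t_1)$ are obtained by composing finitely many flows. By (A), these compositions are defined and of class $C^1$ for small $\alpha_j,\beta_j$ of either sign. Hence (B) gives $c=(\lambda_0,\ell)$ with $\lambda_0\ge0$, and $k=(k_1,\dots,k_q)\ge0$, such that

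$$\Lambda=c\,z(t_1)-\sum_i k_i\,\theta(z(\tau_i))$$

satisfies, at the origin,

$$\Lambda_{\alpha_j}\ge0,\qquad \Lambda_{\beta_j}\ge0\qquad(j\le N),\qquad \ell\,T_\sigma=0. \tag{4.1}$$

The first two derivatives are the multipliers of $\alpha_j\ge0$ and $\beta_j\ge0$, and they vanish if $(c,k)=0$. Thus $(c,k)\ne0$, and we normalize it to length one.

Define a row vector $p(s)$ by solving backward

$$p'=-p\,X_z(s,z^*(s)),\qquad p(t_1)=c,\qquad p(\tau_i+)=p(\tau_i-)+k_i\theta_z . \tag{4.2}$$

If $y'=X_zy$ on $[s_j,t_1]$, then $py$ is constant apart from the jumps $k_i\theta_zy(\tau_i)$. Therefore

$$c\,y(t_1)-\sum_{\tau_i>s_j}k_i\,\theta_z\,y(\tau_i)=p(s_j)\,y(s_j).$$

By (A), the derivatives of $z$ with respect to $\alpha_j$ and $\beta_j$ at the origin vanish before $s_j$. After $s_j$ they are solutions $y$ with initial values $F(z^*(s_j),v_j)$ and $-F(z^*(s_j),u^*(s_j))$, respectively. So the inequalities in (4.1) read

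$$p(s_j)F(z^*(s_j),v_j)\ \ge\ 0\ \ge\ p(s_j)F(z^*(s_j),u^*(s_j)). \tag{4.3}$$

The linear map $(c,k)\mapsto p$ does not depend on $N$. Let $N\to\infty$ and take a limit point of the unit vectors $(c,k)$. We obtain a single unit vector $(c,k)$, with $\lambda_0\ge0$, $k\ge0$ and $\ell T_\sigma=0$, for which (4.3) holds for every $j$. By the density of the needles, and since $u^*(s)\in\Omega(s)$, on every cell we have

$$p(s)F(z^*(s),v)\ \ge\ 0\ =\ p(s)F(z^*(s),u^*(s))\qquad\text{for all } v\in\Omega(s). \tag{4.4}$$

Neither $X$ nor $\theta$ involves $x^0$, so the first component of $p$ is the constant $\lambda_0$. Let $\lambda$ consist of the last $n$ components, and put

$$H(t,x,u,\lambda_0,\lambda)=\lambda_0f+\lambda G.$$

The equality in (4.4) says that along $K^*$

$$p=(\lambda_0,\,-H,\,\lambda). \tag{4.5}$$

## 5. INTERIOR AND BOUNDARY SEGMENTS

From now on we work along $K^*$, where $s=t$. By (4.4), $u^*(t)$ minimizes $H$ over $\Omega(t)$. The functions $H$, $R$ and $\phi$ are $C^2$ in $u$, and (2.1) allows us to apply (C). We obtain $\mu(t)$ and $\nu(t)$, with $\nu=0$ on interior segments, such that

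$$H_u+\mu R_u+\nu\phi_u=0,\qquad \mu\le0,\qquad \mu^iR^i=0\quad(1\le i\le r), \tag{5.1}$$

and

$$e^{\mathsf T}(H+\mu R+\nu\phi)_{uu}\,e\ge0. \tag{5.2}$$

Here $e$ is any vector with $R^i_ue=0$ for all active $R^i$ and, on a boundary segment, $\phi_ue=0$.

On either side of a given time, only constraints active at that time can have nonzero multipliers nearby, and their gradients remain independent. Thus (5.1) determines $(\mu,\nu)$ continuously on each segment, except at corners, where one-sided limits exist.

Differentiating (3.2) and (3.3) with respect to $z$ gives $R^i_uU_z=-R^i_z$ for active $R^i$, and $\phi_uU_z=-\phi_z$ on boundary segments. Since $pF_u=H_u$, it follows from (5.1) that

$$pX_z=pF_z+H_uU_z=pF_z+\mu R_z+\nu\phi_z .$$

The last $n$ components of (4.2) therefore give, between corners,

$$\lambda'=-(H_x+\mu R_x+\nu\phi_x). \tag{5.3}$$

To exclude trivial multipliers we need one more observation.

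> **(5.4)** If $(\lambda_0,\lambda)=(0,\rho\theta_x)$ at a point of a segment where $h=0$, then $\rho=0$ and $p\equiv0$ on that segment.

At an end of an interior segment, (5.1) becomes $\rho\phi_u+\mu R_u=0$, so $\rho=0$ by (2.1). Then $p=0$ at that point by (4.5), and on the whole segment by (4.2).

On a boundary segment, $H=\rho\theta_xG=-\rho\theta_t$ at the given point, so $p=\rho\theta_z$ there. Equation (3.3) says $\theta_zX=h'(s)$. Differentiating it with respect to $z$ shows that $\theta_z(z^*(s))$ satisfies the differential equation in (4.2). Hence $p=\rho\theta_z$ on the whole segment, and (4.4) gives $\rho\phi\ge0$ at all its needles. But $\phi>0$ at needles of the left half, and $\phi<0$ at needles of the right half. Thus $\rho=0$, which proves (5.4).

## 6. CONCLUSION

Suppose that $(\lambda_0,\lambda)$ vanishes at some point of a segment. By (4.5) and (4.2), $p\equiv0$ on that segment. At an adjacent junction time $\tau_i$, the limit of $p$ from the other side is $\pm k_i\theta_z$. By (5.4), $k_i=0$ and $p\equiv0$ on the neighboring segment. Continuing in both directions gives $(c,k)=0$, a contradiction.

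Hence $(\lambda_0,\lambda)$ never vanishes. By (5.4), it never has the form $(0,\rho\theta_x)$ on $\mathcal B^*$.

Finally, substitute (4.5) into the jump relation in (4.2) and into $\ell T_\sigma=0$. This gives the jump and transversality conditions below, and completes the proof of the following theorem.

**Theorem.** *Let $f,G,R,\theta$ be of class $C^2$ and satisfy (2.1). Let $u^*$ be optimal for Problem I, let its trajectory $K^*$ have finitely many junction points, and let $T$ be as in Sec. 2. Then there are a constant $\lambda_0\ge0$ and functions $\lambda(t)$, $\mu(t)\le0$, $\nu(t)$ with the following properties.*

*(a) On each segment, $\lambda$ and $H$ are continuous. So are $\mu$ and $\nu$, except at corners, where they have one-sided limits. On interior segments, $\nu=0$.*

*(b) The vector $(\lambda_0,\lambda)$ never vanishes, and on $\mathcal B^*$ it is never of the form $(0,\rho\theta_x)$. This includes both one-sided limits at each junction point.*

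*(c) On each segment, the stationarity conditions (5.1), the Clebsch condition (5.2) and the adjoint equation (5.3) hold.*

*(d) The inequality*

$$H(t,x^*,u,\lambda_0,\lambda)\ge H(t,x^*,u^*,\lambda_0,\lambda)$$

*holds on an interior segment for every $u\in\mathcal U$ with $R(t,x^*,u)\ge0$. On a boundary segment it holds for every such $u$ with $\phi(t,x^*,u)=0$.*

*(e) At each junction time $\tau_i$,*

$$\lambda^+=\lambda^-+k_i\theta_x,\qquad H^+=H^--k_i\theta_t,\qquad k_i\ge0.$$

*(f) At the end point, $H\,t_{1\sigma}-\lambda\,x_{1\sigma}=0$.*

**Remark 1.** This contains Theorem 2 of [2], including the conditions that it incorporates from [1, Theorem 2] and [2, Theorem 1]. Berkovitz allows at some junctions the alternative $\lambda_0=0$, $\lambda^-+k\theta_x=0$, $k\ne0$. Part (b) excludes it, and (e) holds at every junction. Gamkrelidze's monotonicity of $\nu$, mentioned in a remark in [2], is not part of that theorem and is not proved here.

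Two expressions in the statement of [2, Theorem 2] need correction. The "$\ne0$" in its formula (6.3) must refer to $(\lambda_0,\lambda^+)$. Its "$k>0$" between interior segments must read $k\ge0$, as in the derivation preceding it.

To see this, minimize $\int_{-1}^1u^2\,dt$ with $x'=u$, $x(\pm1)=0$, $R\equiv1$ and $\theta=x+t^2$. The optimal curve $x\equiv0$ has a junction between two interior segments at $t=0$. The equation $H_u=0$ forces $\lambda\equiv0$, and hence $k=0$.

**Remark 2.** The theorem also holds when only piecewise $C^1$, or only piecewise $C^2$, controls are admitted. In the first case the proof is unchanged, since the controls of Sec. 3 are then piecewise $C^1$. The same is true in the second case if $\theta$ is $C^3$. If $\theta$ is only $C^2$, we smooth the feedback as follows.

On each cell, let $P$ consist of the functions $R^i$ in (3.2), together with $\chi\phi$ if (3.3) applies. Along $K^*$ the rows of $P_u$ are independent and $P_z+P_uU_z=0$. Approximating a continuous solution of $P_ud=(2,\dots,2)^{\mathsf T}$, choose a polynomial $d(s)$ for which every component of $P_ud$ is at least $1$.

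Fix $N$ and $0<\eta\le1$. On each cell choose a polynomial matrix $L(s)$ within $\eta^2$ of $U_z(s,z^*(s))$. In constructing the varied curves, replace $U$ by

$$\tilde U=u^*(s)+L(s)(z-z^*(s))+\eta\,\varepsilon\,d(s),\qquad \varepsilon=\sum_{j\le N}(\alpha_j+\beta_j).$$

The resulting controls are piecewise $C^2$. Gronwall's inequality gives $|z-z^*|\le M\varepsilon$ for small $\alpha,\beta\ge0$, with $M$ independent of $\eta$. By Taylor's formula, every component of $P(z,\tilde U)-P(z^*,u^*)$ is at least

$$(\eta-M'\eta^2)\,\varepsilon-o(\varepsilon),$$

uniformly in $s$, with $M'$ independent of $\eta$. This is nonnegative if first $\eta$ and then $\varepsilon$ is taken small.

Thus $R\ge0$ still holds, and $\chi\,dw/ds\ge0$ on the intervals $I$, which suffices for (3.5). So (B) applies to the modified Problem II. As $\eta\to0$, the coefficients of its variational equations converge uniformly to the former ones, and the forcing term $\eta F_ud$ tends to zero. A limit point of its normalized multipliers therefore satisfies the original (4.1), and the rest of the proof is unchanged.
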